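\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ESPREV}{\textnormal{\textsc{EspRev}}}
\newcommand{\LSPREV}{\textnormal{\textsc{LspRev}}}
\newcommand{\VCGREV}{\textnormal{\textsc{VcgRev}}}
\newcommand{\OPT}{\textnormal{\textsc{MyeRev}}}

\begin{document}
\title{Regularity Improves the Revenue Guarantee of Eager Personalized Reserves, but Not of Lazy Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does the fraction of the optimal revenue (\OPT) guaranteed by a second price auction with personalized reserves depend on whether the buyers are regular? We answer this for independent, not necessarily identical buyers whose values have finite means. Using an irregular distribution, \citet{MS19} showed that \emph{eager} reserves cannot guarantee $0.778$ of \OPT\ for a single item. The best known guarantee, with or without regularity, was the $0.745$ inherited from sequential posted prices. We prove that for regular buyers, eager reserves guarantee $1/(2\arctan\frac34)>0.7769$ of \OPT, and that they cannot guarantee more than $4/5$. One more support point lowers the irregular upper bound to $0.773$, so regularity strictly improves the guarantee. For \emph{lazy} reserves it makes no difference. We prove that they guarantee $1/2$ of \OPT\ without regularity, under any matroid constraint, and $1/2$ is already tight for one item and two regular buyers.
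\end{abstract}

\section{Introduction}
The optimal auction of \citet{M81} ranks buyers by their ironed virtual values. A second price auction ranks them by their bids, and can treat them differently only through reserve prices. With \emph{eager} personalized reserves (ESP), the buyers who miss their reserves are discarded first. The highest survivor wins, and pays the larger of his reserve and the next surviving bid. With \emph{lazy} personalized reserves (LSP), only the highest bidder overall can win, and he is offered the larger of his reserve and the next bid. We write \ESPREV\ and \LSPREV\ for the suprema of the two expected revenues over all reserve vectors. Throughout, values are independent and nonnegative and have finite means.

For a single item, the best earlier bounds that we know of are the following.
\begin{itemize}
\item ESP earns at least as much as any sequential posted price mechanism (SPM) \citep{CHMS10}. An SPM can earn a fraction $\Gamma\approx0.745$ of \OPT. This is due to \citet{CFHOV17} for i.i.d.\ buyers, and follows for non-identical buyers from the recent sharp order-selection prophet inequality \citep{PT26,Li26}. It supersedes the bounds proved directly for ESP, namely $1/2$ for regular buyers \citep{CHK07,HR09} and $0.662$ in general \citep{BGPPS21}.
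\item ESP cannot guarantee $0.778$ of \OPT\ \citep{MS19}. The example is i.i.d.\ and irregular. It leaves open what happens for regular, non-identical buyers.
\item LSP with monopoly reserves earns $1/2$ of \OPT\ from regular buyers \citep{DRY15}. For irregular buyers, the inequality $\ESPREV\le2\,\LSPREV$ of \citet{PPV16} gives only $\Gamma/2<0.373$.
\end{itemize}

\paragraph{Our result for ESP.} We show that the bound of Ma and Sivan can hardly be lowered using regular distributions, however many buyers there are and however different they are. For regular buyers, ESP earns at least
\[
\rho=\frac{1}{2\arctan(3/4)}=0.77699\ldots
\]
of \OPT\ (Theorem~\ref{thm:regular}). The proof compares ESP with a selection rule that has \emph{two} cutoffs per buyer, like the two-level auctions of \citet{MR15}. The lower cutoff is the reserve. The upper cutoff appears only in the analysis, where the second price does its work.

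\paragraph{Near tightness.} Two regular buyers can hold ESP arbitrarily close to $4/5$ of \OPT, and $4/5$ is the exact factor for two regular buyers (Theorem~\ref{thm:fourfifths}). The factor for any number of regular buyers therefore lies in $[0.7769,0.8]$. We do not determine it exactly.

\paragraph{ESP vs SPM: the benefit of regularity.} Regularity does nothing for the guarantee of SPM. Every bounded nonnegative random variable is the virtual value of some regular buyer (integrate its quantile function to get a revenue curve), so the upper bound $\Gamma$ of \citet{HK82} and \citet{K86} applies to regular buyers. Theorem~\ref{thm:regular} thus separates ESP from SPM over regular product distributions. Ma and Sivan asked for such a separation in the irregular setting, which we do not settle. We do show that the two settings differ for ESP: adding a support point to their example gives a ratio below $0.773<\rho$ (Theorem~\ref{thm:irregular}).

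\paragraph{Our result for LSP.} Ma and Sivan point out that upper bounds for ESP carry over to LSP. For LSP we find exactly how low such bounds can go. For arbitrary independent distributions, and under any matroid constraint, lazy reserves earn at least $1/2$ of \OPT\ (Theorem~\ref{thm:lazy}). A standard example with two regular buyers shows that this is tight. The lookahead auction of \citet{R01}, extended to matroids by \citet{CFK14}, also earns $1/2$, but it recomputes each winner's reserve from the other bids. Our reserves are fixed before any bid is seen.

\section{Lower bound on ESP approximation factor}
We describe buyer $i$ by a quantile $q_i$, uniform on $(0,1]$ and independent across buyers. His value is $v_i=V_i(q_i)$, where $V_i(q)=\sup\{t:\Pr[v_i\ge t]\ge q\}$. His revenue curve is $R_i(q)=qV_i(q)$, with $R_i(0)=0$. He is \emph{regular} if $R_i$ is concave.

We use the following standard facts about a regular buyer. The function $V_i$ is continuous on $(0,1]$, and strictly decreasing except possibly on an initial interval. So the only possible atom is at the top of the support. The virtual value $\phi_i=R_i'$ is nonincreasing, and
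\begin{equation}\label{eq:basic}
\phi_i(q)\le V_i(q),\qquad cV_i(c)=\int_0^c\phi_i(q)\,dq.
\end{equation}
Let $X_i=\max\{\phi_i(q_i),0\}$ and $p(t)=\Pr[\max_iX_i>t]$. By \citet{M81},
\begin{equation}\label{eq:mye}
\OPT=\E\big[\max_iX_i\big]=\int_0^\infty p(t)\,dt.
\end{equation}

Take any cutoffs $0\le a_i\le b_i\le1$. Call buyer $i$ \emph{high} if $q_i\le a_i$, and \emph{active} if $q_i\le b_i$. Define
\[
Z=\begin{cases}
\min\{X_i: i\text{ is high}\},&\text{if some buyer is high;}\\
\min\{X_i: i\text{ is active}\},&\text{if some buyer is active and none is high;}\\
0,&\text{if no buyer is active.}
\end{cases}
\]

\begin{lemma}\label{lem:twolevel}
For regular buyers and any such cutoffs, $\ESPREV\ge\E[Z]$.
\end{lemma}

\begin{proof}
Let $b_i'=\min\{b_i,\Pr[X_i>0]\}$, and say that $i$ \emph{survives} if $q_i\le b_i'$. Up to a null event, the survivors are the active buyers with $X_i>0$. Run the second price auction among the survivors, with reserves $r_i=V_i(b_i')$ and ties broken by index. (Set $r_i=\infty$ if $b_i'=0$.)

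This auction earns at most \ESPREV. Indeed, surviving is the same as having $v_i\ge r_i$, unless $r_i$ is an atom of mass $m_i>b_i'$ at the top of the support. In that case, give buyer $i$ the reserve $r_i$ with probability $b_i'/m_i$ and the reserve $\infty$ otherwise, independently of everything else. This reproduces the joint law of the survivors and their values, so the revenue is an average of ESP revenues.

Fix a buyer $j$ and the other quantiles $q_{-j}$, and let $m$ be the highest value of another survivor (zero if there is none). Up to a null event, $j$ wins exactly when $q_j\le c$, for some $c\in[0,b_j']$. If $c>0$, his price $\max\{r_j,m\}$ equals $V_j(c)$. This is because either $c=b_j'$ and $V_j(c)=r_j\ge m$, or $c<b_j'$ and $V_j(c)=m\ge r_j$ by continuity. So by~\eqref{eq:basic},
\begin{equation}\label{eq:identity}
\E[\text{payment of }j\mid q_{-j}]=\E[X_j\one\{j\text{ wins}\}\mid q_{-j}].
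\end{equation}

Let $H_j$ be the event that some survivor other than $j$ is high. It depends only on $q_{-j}$. We may therefore count $j$'s contribution by the left side of~\eqref{eq:identity} on $H_j$, and by the right side off $H_j$. Writing $w$ for the winner, the expected revenue is $\E[Y]$, where
\[
Y=\begin{cases}
\text{the payment of }w,&\text{if }H_w\text{ occurs;}\\
X_w,&\text{if }H_w\text{ does not occur;}\\
0,&\text{if there is no winner.}
\end{cases}
\]

It remains to check that $Y\ge Z$ almost surely. We may assume $Z>0$. Then there is a winner, and every high buyer survives.
\begin{itemize}
\item If some $k\ne w$ is high, then $H_w$ occurs, and $Y\ge v_k\ge X_k\ge Z$.
\item If $w$ is the only high buyer, then $Y=X_w=Z$.
\item If no buyer is high, then $Y=X_w\ge Z$, because $w$ is active.\qedhere
\end{itemize}
\end{proof}

We next choose the cutoffs so that a high buyer exists with probability $x$ and an active buyer exists with probability $y$. The estimate within each level is in the spirit of the single-threshold argument of \citet{SC84}.

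\begin{lemma}\label{lem:levels}
For regular buyers and any $0<x<y<1$, we have $\ESPREV\ge\int_0^\infty h_{x,y}(p(t))\,dt$, where
\[
h_{x,y}(p)=\begin{cases}
(1-x)\dfrac{p}{1-p},&0\le p\le x;\\[2ex]
x+(1-y)\dfrac{p-x}{1-p},&x\le p\le y;\\[2ex]
y,&y\le p\le1.
\end{cases}
\]
\end{lemma}

\begin{proof}
For $c\in[0,1]^n$ let $P(c)=1-\prod_i(1-c_i)$. Let $\cC$ be the set of vectors
\[
\big(\Pr[X_i>\tau]+\lambda\Pr[X_i=\tau]\big)_{i=1}^n,\qquad \tau\ge0,\ \lambda\in[0,1].
\]
Any two vectors in $\cC$ are comparable coordinatewise. Also, $P$ takes every value $z\in(0,1)$ on $\cC$: choose $\tau$ with $\Pr[\max_iX_i>\tau]\le z\le\Pr[\max_iX_i\ge\tau]$, and vary $\lambda$. Pick $a,b\in\cC$ with $P(a)=x$ and $P(b)=y$. Then $a\le b$. By Lemma~\ref{lem:twolevel}, it suffices to show that $\Pr[Z>t]\ge h_{x,y}(p(t))$ for every $t\ge0$.

Fix $t$ and let $\pi_i=\Pr[X_i>t]$. Then $\pi\in\cC$ and $P(\pi)=p(t)=:p$. Up to a null event, $X_i>t$ exactly when $q_i\le\pi_i$.

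For vectors $\alpha\le\pi\le\beta$ with $P(\beta)<1$, let $A(\alpha,\beta)$ be the event that at least one buyer has $q_i\le\beta_i$, and every such buyer has $\alpha_i<q_i\le\pi_i$. Since $1-\beta_i\le1-\pi_i$,
\[
1-\beta_i+\pi_i-\alpha_i\ \ge\ (1-\beta_i)\Big(1+\frac{\pi_i-\alpha_i}{1-\pi_i}\Big)=(1-\beta_i)\frac{1-\alpha_i}{1-\pi_i}.
\]
Therefore
\begin{equation}\label{eq:band}
\Pr[A(\alpha,\beta)]=\prod_i(1-\beta_i+\pi_i-\alpha_i)-\prod_i(1-\beta_i)\ \ge\ (1-P(\beta))\,\frac{p-P(\alpha)}{1-p}.
\end{equation}
As $\cC$ is totally ordered, one of the following cases applies.
\begin{itemize}
\item If $\pi\le a$, then $p\le x$ and $\Pr[Z>t]=\Pr[A(0,a)]$.
\item If $a\le\pi\le b$, then $x\le p\le y$ and $\Pr[Z>t]=x+\Pr[A(a,b)]$.
\item If $b\le\pi$, then $p\ge y$ and $\Pr[Z>t]=y$.
\end{itemize}
Applying~\eqref{eq:band} in the first two cases gives the claim.
\end{proof}

Finally we average over $(x,y)$ so that every level $t$ receives the same fraction of $p(t)$. Random quantile thresholds are used for the same purpose by \citet{CFHOV17}. Here a uniform point on a circular arc achieves it.

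\begin{theorem}\label{thm:regular}
For a single item and any number of independent regular buyers with finite means,
\[
\ESPREV\ \ge\ \frac{1}{2\arctan(3/4)}\,\OPT\ \ge\ 0.7769\,\OPT.
\]
\end{theorem}

\begin{proof}
For $p\in[0,1)$ and $s\in(0,1)$ let
\[
K(p,s)=\min\Big\{s,\ \frac{p(1-s)}{1-p}\Big\},
\]
and let $K(1,s)=s$. The minimum equals $s$ exactly when $s\le p$. So the graph of $K(p,\cdot)$ is a triangle of base $1$ and height $p$, and $\int_0^1K(p,s)\,ds=p/2$. We claim that
\begin{equation}\label{eq:kernel}
h_{x,y}(p)=y\,K(p,x)+(1-x)\,K(p,y).
\end{equation}
For $p\le x$ the right side is $(1-x)\frac{p}{1-p}(y+1-y)$. For $x\le p\le y$ it is $xy+(1-x)(1-y)\frac p{1-p}=x+(1-y)\frac{p-x}{1-p}$. For $p\ge y$ it is $xy+(1-x)y=y$. This proves~\eqref{eq:kernel}.

Let $\theta_0=\arctan\frac12$ and $\theta_1=\arctan2$, so that $\theta_1-\theta_0=\arctan\frac34$. For $\theta\in(\theta_0,\theta_1)$ set
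\[
x(\theta)=1-\tfrac{\sqrt5}{2}\cos\theta,\qquad y(\theta)=\tfrac{\sqrt5}{2}\sin\theta.
\]
Then $x$ increases from $0$ to $\frac12$, and $y$ increases from $\frac12$ to $1$. Moreover $x'=y$ and $y'=1-x$. Hence~\eqref{eq:kernel} gives, for every $p\in[0,1]$,
\[
\int_{\theta_0}^{\theta_1}h_{x(\theta),y(\theta)}(p)\,d\theta=\int_0^{1/2}K(p,s)\,ds+\int_{1/2}^1K(p,s)\,ds=\frac p2.
\]
Integrating Lemma~\ref{lem:levels} over $\theta$ and using~\eqref{eq:mye}, we obtain $\arctan(3/4)\cdot\ESPREV\ge\OPT/2$. Finally, $\arctan(3/4)=0.643501\ldots$
\end{proof}

The auctions in this proof are simple. When the virtual values are continuous and strictly monotone, the reserves admit exactly those buyers whose virtual value exceeds one common threshold $\tau\ge0$.

\section{Upper bounds on ESP approximation factor}
\subsection{Regular buyers}
In the next example, one buyer always has the higher value, but has the lower virtual value about half of the time.

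\begin{example}\label{eg:regular}
Fix $H>2$. There are two buyers, with concave revenue curves
\[
R_1(q)=2\min\{q,1-q\},\qquad R_2(q)=\min\{Hq,1+q\}.
\]
Buyer 1 has value at most $2$, with equality with probability $1/2$. Buyer 2 has value in $(2,H]$ almost surely, and has value $H$ with probability $1/(H-1)$.
\end{example}

\begin{lemma}\label{lem:regex}
In Example~\ref{eg:regular}, $\ESPREV\le2$ and $\OPT\ge2+\frac{H-2}{2(H-1)}$.
\end{lemma}

\begin{proof}
Buyer 2 wins the ESP whenever he survives. If $r_2\le2$, he always survives and pays at most $2$. Otherwise let $q=\Pr[v_2\ge r_2]$. His expected payment is $qr_2\le1+q$. With probability $1-q$ he is discarded, and buyer 1 then faces a posted price, which earns at most $\max R_1=1$. The total is at most $2$.

Now consider the following truthful auction. If $v_1<2$, offer the item to buyer 2 at price $2$. If $v_1\ge2$, offer it to buyer 2 at price $H$, and sell it to buyer 1 at price $2$ if buyer 2 declines. The revenue is $H$ with probability $\frac1{2(H-1)}$, and $2$ otherwise.
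\end{proof}

\begin{theorem}\label{thm:fourfifths}
Over single-item instances with two independent regular buyers with finite means, the infimum of $\ESPREV/\OPT$ is $4/5$.
\end{theorem}

\begin{proof}
For the upper bound, let $H\to\infty$ in Lemma~\ref{lem:regex}. For the lower bound, apply Lemma~\ref{lem:twolevel} with $a_1=b_1=\Pr[X_1>\E X_2]$, $a_2=0$ and $b_2=1$. This gives $\ESPREV\ge\E\max\{X_1,\E X_2\}$. Symmetrically, $\ESPREV\ge\E\max\{X_2,\E X_1\}$. The larger of these two quantities is at least $\frac45\E\max\{X_1,X_2\}$. This is the order-selection prophet inequality for two independent, nonnegative, integrable random variables \citep[Theorem~6]{Li26}.
\end{proof}

\subsection{Irregular buyers}
The bound $0.778$ of \citet{MS19} lies just above $\rho$. To separate regular from irregular buyers, we add one support point to their construction and follow their analysis.

\begin{example}\label{eg:irregular}
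There are $n\ge5$ i.i.d.\ buyers with values in $\{0,1,2,n\}$, where
\[
\Pr[v=n]=\frac1{n^2},\qquad\Pr[v\ge2]=\frac{3}{2n},\qquad\Pr[v\ge1]=\frac{9}{2n}.
\]
\end{example}

\begin{theorem}\label{thm:irregular}
In Example~\ref{eg:irregular}, $\ESPREV<0.773\,\OPT$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
The increasing part of the ironed revenue curve has vertices $(0,0)$, $(\frac1{n^2},\frac1n)$, $(\frac3{2n},\frac3n)$ and $(\frac9{2n},\frac9{2n})$. So the values $n$, $2$ and $1$ have ironed virtual values $n$, $\frac43+o(1)$ and $\frac12$. Taking the expected maximum,
\[
\lim_{n\to\infty}\OPT=1+\tfrac43\big(1-e^{-3/2}\big)+\tfrac12\big(e^{-3/2}-e^{-9/2}\big)>2.1418.
\]

The revenue $\Pi$ of an ESP is the larger of the highest reserve of a survivor and the second highest surviving value. Thus nothing is lost by rounding each reserve up to $1$, $2$ or $n$, or down to $n$ if it exceeds $n$. Let $z_1,z_2,z_n$ be the fractions of buyers with these three reserves. Put $s=\frac32(z_1+z_2)$ and $k=\frac32z_1$. The following estimates hold uniformly in the fractions.
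\begin{itemize}
\item $\Pi<1$ exactly when nobody survives. This has probability $e^{-s-2k}+o(1)$.
\item $\Pi<2$ exactly when no buyer with reserve $2$ or $n$ survives, and at most one buyer with reserve $1$ has value at least $2$. This has probability $e^{-s}(1+k)+o(1)$.
\item $\Pi=n$ requires a survivor with reserve $n$, or two buyers with value $n$. This has probability at most $z_n/n+1/n^2$.
\end{itemize}
We have $\E\Pi=\Pr[\Pi\ge1]+\Pr[\Pi\ge2]+(n-2)\Pr[\Pi=n]$ and $z_n=1-\frac23s$. Hence
\[
\E\Pi\le3-\tfrac23s-e^{-s}\big(1+k+e^{-2k}\big)+o(1).
\]
The minimum of $1+k+e^{-2k}$ over real $k$ is $Q=(3+\ln2)/2$. The minimum of $\frac23s+Qe^{-s}$ over real $s$ is $\frac23(1+\ln\frac{3Q}2)>1.3458$. So $\limsup_n\ESPREV<1.6542$, and $1.6542/2.1418<0.773$.
\end{proof}

\section{Tight lower bound on LSP approximation factor}
We now drop regularity, and let the feasible sets of winners be the independent sets of a matroid. Rank the buyers by value, breaking ties by index, and let $W$ be the greedy basis. Let $T_i$ be the VCG payment of $i\in W$, and let $\VCGREV=\E\sum_{i\in W}T_i$. With lazy reserves $r$, buyer $i$ is served if $i\in W$ and $v_i\ge r_i$, and he then pays $\max\{r_i,T_i\}$. For a single item this is LSP, and we keep the notation \LSPREV.

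By Myerson's theory, to bound \OPT\ it suffices to consider deterministic monotone allocation rules with threshold payments. Fix such a rule. Let $O(v)$ be the independent set that it serves, and let $y_i(t)=\Pr[i\in O(t,v_{-i})]$. Each $y_i$ is nondecreasing.

Like \citet{R01} and \citet{HR09}, we split the revenue between the winners and the losers of VCG. The usual split conditions on the other bids, and so leads to reserves that depend on those bids. We instead split by the \emph{probability} of winning VCG given one's own value. This yields fixed reserves, but the losers' share then needs a new bound, which is the next lemma.

\begin{lemma}\label{lem:losers}
$\E\big[\sum_{i\notin W}v_i\,y_i(v_i)\big]\le\VCGREV$.
\end{lemma}

\begin{proof}
We first recall a fact used by \citet{HR09}: every independent set $I$ disjoint from $W$ satisfies
\begin{equation}\label{eq:exchange}
\sum_{i\in I}v_i\le\sum_{j\in W}T_j.
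\end{equation}
Indeed, extend $I$ to a basis. The bijective exchange property of bases gives an injection $f:I\to W$ such that each $W-f(i)+i$ is a basis. Hence $T_{f(i)}\ge v_i$.

Write $v_i=V_i(q_i)$ as before, and condition on $\cG=(W,(q_j)_{j\in W})$. A basis $B$ is the greedy basis if and only if each $i\notin B$ is ranked last in the unique circuit of $B+i$. Once $(q_j)_{j\in B}$ is fixed, this is a separate condition on each $q_i$ with $i\notin B$, namely that it lies in an interval with right endpoint $1$. So given $\cG$, the losers' quantiles are independent, and $q_i$ is uniform on $(\ell_i,1)$ for some $\ell_i<1$ determined by $\cG$.

Now stretch these intervals back to $(0,1)$. For $i\notin W$ let
\[
\tilde q_i=\frac{q_i-\ell_i}{1-\ell_i}\le q_i,
\]
and for $j\in W$ let $\tilde q_j$ be a fresh independent uniform variable. Put $\tilde v_i=V_i(\tilde q_i)$. Given $\cG$, the $\tilde q_i$ are independent and uniform, so $\tilde v$ has the original product distribution. Also $\tilde v_i\ge v_i$ for each loser. Thus, on the event $i\notin W$,
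\[
\Pr[i\in O(\tilde v)\mid\cG,q_i]=y_i(\tilde v_i)\ge y_i(v_i).
\]
Multiplying by $v_i$, summing over the losers and taking expectations gives
\[
\E\Big[\sum_{i\notin W}v_i\,y_i(v_i)\Big]\le\E\Big[\sum_{i\in O(\tilde v)\setminus W}v_i\Big].
\]
The set $O(\tilde v)\setminus W$ is independent and disjoint from $W$, so~\eqref{eq:exchange} bounds the right side by \VCGREV.
\end{proof}

\begin{theorem}\label{thm:lazy}
For any matroid and any independent values with finite means, regular or not,
\[
\OPT\ \le\ \VCGREV+\sum_i\sup_{r\ge0}\,r\Pr[i\in W,\ v_i\ge r]\ \le\ 2\,\LSPREV.
\]
The factor $2$ between \OPT\ and \LSPREV\ cannot be improved, even for one item and two regular buyers.
\end{theorem}

\begin{proof}
Let $L_i$ be the $i$-th supremum. Let $w_i(t)$ be the probability that $i\in W$ when his value is $t$. Let $\sigma_i$ be his threshold price under $O$. Then $\sigma_i$ is independent of $v_i$, and $i\in O(v)$ implies $v_i\ge\sigma_i$. His expected payment is
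\begin{align*}
\E\big[\sigma_i\one\{i\in O(v)\}\big]
&=\E\big[\sigma_i\one\{i\in O(v)\}\,w_i(v_i)\big]+\E\big[\sigma_i\one\{i\in O(v)\}\,(1-w_i(v_i))\big]\\
&\le\E\big[\sigma_i\one\{v_i\ge\sigma_i\}\,w_i(v_i)\big]+\E\big[v_i\,y_i(v_i)\,(1-w_i(v_i))\big]\\
&\le L_i+\E\big[v_i\,y_i(v_i)\one\{i\notin W\}\big].
\end{align*}
In the last step we conditioned on $\sigma_i$ in the first term and on $v_i$ in the second. Summing over $i$ and applying Lemma~\ref{lem:losers} proves the first inequality.

Zero reserves earn \VCGREV. Lazy reserves $r$ earn at least $\sum_ir_i\Pr[i\in W,\ v_i\ge r_i]$, and each $r_i$ can be chosen separately, so $\LSPREV\ge\sum_iL_i$. This proves the second inequality.

For tightness we use the example of \citet{HR09}. Let $R_1(q)=q$ and $R_2(q)=\min\{Hq,1\}$, with $H>1$. Then $v_1=1<v_2$ almost surely, so LSP can sell only to buyer 2, and it earns at most $\max R_2=1$. Offering price $H$ to buyer 2 and then price $1$ to buyer 1 earns $2-1/H$. Let $H\to\infty$.
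\end{proof}

\end{document}
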